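# Radially Buffered Probability of Exceedance for Log-Concave Systems: Convexity, Tightness and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies minimization of the failure probability $p$ of a system with any number of failure modes. The random input is log-concave, the loss is convex in the decision and convex in the input, and the safety margins at the mean input vary by at most a factor $r$. We introduce the *radially buffered probability of exceedance* (rPOE). For $r=1$ it equals $p$ plus an explicit multiple of the expected excess loss. rPOE is an upper bound for $p$, and it is a convex function of the decision. For rare failures it is at most $rp\,(1+O(k/\ln(1/p)))$. Here $k$ is the dimension of the input; for $m$ linear modes one may take $k=2m$ in any dimension. Hence, for fixed $k$ and constant margins, one convex program minimizes a rare failure probability with vanishing relative error. In the same setting, minimization of the buffered probability of exceedance (bPOE) can give a failure probability of roughly the square root of the optimal one. Unless P = NP, no polynomial-time algorithm improves the factor $r$. For symmetric systems, the dependence on the dimension is also optimal up to a constant factor.

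**Keywords:** probability of exceedance, buffered probability of exceedance, joint chance constraint, log-concave distribution, convex approximation, hardness of approximation

---

## 1. Introduction

Reliability requirements are usually stated as small probabilities. A designer chooses a decision $w$ from a convex set $W$, a random vector $X\in\mathbb R^n$ is realized, and the system fails if a loss $f(w,X)$ is positive. Typically, $f$ is the largest of many losses, one for each failure mode. The probability of exceedance (POE),
$$p(w)=P(f(w,X)>0),$$
is in general not a quasi-convex function of $w$.

Mafusalov and Uryasev [15], following [22], replace POE by the buffered probability of exceedance (bPOE). Apart from one boundary case, it equals $\min_{a\ge0}E[af(w,X)+1]^+$. They prove that, on a non-atomic space, bPOE is the smallest closed, law-invariant, quasi-convex upper bound for POE on $\mathcal L^1$. They also ask for a counterpart for random vectors. Paper [8] constructs the optimal Schur-convex and Schur-concave bounds for a multivariate distribution function.

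These results leave open whether convex programming can find a design whose *actual* failure probability is almost minimal. bPOE does not achieve this. In Example 3, with three independent log-concave inputs, the minimal POE is $p^*$, while the bPOE minimizer fails with probability of order $\sqrt{p^*/\ln(1/p^*)}$.

The minimality theorem of [15] requires quasi-convexity on all of $\mathcal L^1$. An optimization problem needs it only along the losses that the decisions generate. This paper shows that for log-concave inputs the weaker requirement admits a bound that is asymptotically exact.

The simplest case is the following. Let $X$ be log-concave with zero mean, and let $Y=\max_{i\le m}w_i\cdot X$. Then, in every dimension,
$$P(Y>1)+(4m+1)\,E[Y-1]^+ \tag{1}$$
is a convex function of $(w_1,\dots,w_m)$. For fixed $m$, the second term is negligible relative to the first when failure is rare.

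In general we assume that $X$ is log-concave, that $f$ is convex in each argument, and that the safety margins at the mean lie in $[1,r]$; see Assumption 1. Let $k$ be the effective dimension of Definition 1, and let $L=\ln(1/p(w))$. We define the *radially buffered probability of exceedance* (rPOE), denoted by $\hat p(w)$, and prove three facts.

1. $\hat p$ is convex and $\hat p\ge p$.
2. $\hat p\le rp\,(1+O(k/L))$. This holds for all $L$ when the safe set is symmetric, and for $L\ge 2k(3+\ln(1+L))$ in general.
3. For symmetric inputs and safe sets with $n+1\le\kappa L$, rPOE minimization has approximation ratio $r(1+2\kappa)$. No quasi-convex upper bound has a ratio below $r\max\{1,\kappa/2\}$. Unless P = NP, neither does any polynomial-time algorithm.

The two bounds in item 3 meet as $\kappa\to0$.

Exact convexity of chance constraints is known in several special cases. Paper [20] covers log-concave inputs and losses that are jointly convex in $(w,x)$, which excludes random coefficients. Paper [12] covers one linear constraint with symmetric log-concave coefficients. Papers [11] and [25] prove convexity at high reliability levels, for independent components and for elliptical distributions, respectively.

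For general joint constraints, papers [17] and [3] develop convex approximations based on CVaR, whose quality depends on the scaling of the individual constraints. Paper [23] approximates rare chance constraints by large deviation formulas. Papers [2, 4] study the asymptotics of the optimal cost. For light tails, the leading term of that cost is insensitive to constant factors in the failure probability.

Our convexity proof uses the generalized unimodality of Olshen and Savage [19], combined with a projection and an inequality of Fradelizi [6]. Radial monotonicity of densities also underlies [11, 25]. Integration by parts for probability functions was used in [24] to calculate gradients. To our knowledge, the convexity of (1) and the resulting approximation bounds are new.

Section 2 defines rPOE and gives calculation formulas. Section 3 proves convexity and tightness and compares rPOE with bPOE. Section 4 treats optimization and the lower bounds. The Appendix states the known results that are used.

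## 2. Definition and Calculation Formulas for rPOE

This section defines rPOE. Proposition 2.1 represents it as a derivative of the partial moment under dilation of the input. Corollary 2.2 represents it as a weighted partial moment.

For a loss that is convex in $x$, define the *margin*
$$b(w,x)=\frac{d^+}{dt}f(w,tx)\Big|_{t=1}-f(w,x),$$
where $d^+/dt$ is the right derivative. Thus $-b(w,x)$ is the value at the origin of a tangent plane to $f(w,\cdot)$ at $x$. The following assumption holds throughout the paper.

**Assumption 1.** *The vector $X\in\mathbb R^n$ has a log-concave density $\rho$, and $EX=0$. The set $W\subseteq\mathbb R^d$ is convex. The function $f:W\times\mathbb R^n\to\mathbb R$ is convex in each of its two arguments. There is $r\ge1$ such that, for all $w\in W$,*
$$f(w,0)\le-1,\qquad b(w,x)\le r\ \text{ whenever } f(w,x)>0 .$$

Convexity gives $b(w,x)\ge-f(w,0)\ge1$. The *safe set* $K_w=\{x: f(w,x)\le0\}$ is closed and convex, and it contains a neighborhood of the origin. Its gauge is denoted by $\gamma_w$, so that $K_w=\{\gamma_w\le1\}$.

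**Example 1.** *A* linear system with $m$ rows *has the loss*
$$f(w,x)=\max_{i\le m}\,\big(a_i(w)\cdot x-b_i(w)\big),$$
*where $a_i,b_i$ are affine and $1\le b_i\le r$ on $W$. Here $b(w,x)$ is the largest $b_i(w)$ among the maximizing indices. Multiplying a row by a positive number does not change the failure event. Therefore, after centering $X$, every joint linear chance constraint whose mean margins are positive on a compact $W$ has this form.*

*Another example is $f=\phi(w,x)-1$, with $\phi$ convex in $w$ and sublinear in $x$; here $r=1$. A third is $f=\lambda_{\max}(A(w,x)-B(w))$, where the symmetric matrices $A,B$ are affine in $w$, $A$ is linear in $x$, and $I\preceq B(w)\preceq rI$.*

**Definition 1.** *A positive integer $k$ is an* effective dimension *if for every segment in $W$ there is a linear map $\Pi$ of rank at most $k$ such that, for all $w$ in the segment, $f(w,x)$ depends on $x$ only through $\Pi x$. Given $k$, set*
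$$\nu=k\ \text{ if $X$ and $-X$ have the same law},\qquad \nu=2k\ \text{ otherwise}.$$

One may always take $k=n$. For a linear system one may take $k=2m$, because on a segment $[w^0,w^1]$ each $a_i(w)$ lies in the span of $a_i(w^0)$ and $a_i(w^1)$.

**Definition 2.** *The radially buffered probability of exceedance is*
$$\hat p(w)=E\,R(w,X),\qquad R(w,x)=\big(b(w,x)+(\nu+1)f(w,x)\big)\,I\{f(w,x)>0\}. \tag{2}$$

For $r=1$ this is $\hat p(w)=p(w)+(\nu+1)E[f(w,X)]^+$, which includes (1). Formula (2) can be estimated from samples of $X$ without knowing the density.

**Proposition 2.1.** *For all $w\in W$ and $x\in\mathbb R^n$,*
$$[f(w,x)]^+\le r\,[\gamma_w(x)-1]^+. \tag{3}$$
*Furthermore,*
$$\hat p(w)=\lim_{t\downarrow1}\frac{t^\nu E[f(w,tX)]^+-E[f(w,X)]^+}{t-1}. \tag{4}$$

*Proof.* Fix $w$ and omit it from the notation. Suppose that $f(x)>0$. Then $\gamma=\gamma(x)>1$, and $z=x/\gamma$ satisfies $f(z)=0$. The function $t\mapsto f(tz)/t$ is Lipschitz on $[1,\gamma]$. For $t>1$ its right derivative is $b(tz)/t^2\le r/t^2$. Integration gives $f(x)/\gamma\le r(1-1/\gamma)$, which is (3).

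The function $t\mapsto[f(tx)]^+$ is convex and nonnegative, and it vanishes at $t=0$. Hence its difference quotients between $1$ and $t\in(1,2]$ lie between $0$ and $[f(2x)]^+$. This bound is integrable by (3).

The right derivative at $t=1$ equals $(f(x)+b(x))I\{f(x)>0\}$, unless $f(x)=0$. The exceptional set is the boundary of a convex set, so it has probability zero. Dominated convergence and the product rule give (4). □

**Corollary 2.2.** *Let $k=n$ and $\rho=e^{-V}$, where $V$ is continuously differentiable on $\mathbb R^n$ and $\nabla V$ grows at most polynomially. Then*
$$\hat p(w)=E\big(\omega(X)\,[f(w,X)]^+\big),\qquad \omega(x)=\nu-n+x\cdot\nabla V(x)\ge0. \tag{5}$$

*Proof.* Differentiate
$$t^\nu E[f(w,tX)]^+=\int[f(w,x)]^+\,t^{\nu-n}\rho(x/t)\,dx$$
at $t=1$. This is permitted because $\rho$ decays exponentially. By convexity, $x\cdot\nabla V(x)\ge V(x)-V(0)$. The last quantity is at least $-n$ by (A2), and it is nonnegative if $X$ is symmetric. □

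For a standard normal vector, $\omega(x)=|x|^2$. For a linear system and a polyhedral $W$, minimization of a sample average of (5) is a linear program, as it is for bPOE.

## 3. Mathematical Properties of rPOE

Section 3.1 proves convexity, and Section 3.2 bounds the ratio of rPOE to POE. Section 3.3 improves this ratio when the density is known. Section 3.4 compares rPOE with bPOE.

### 3.1. Convexity w.r.t. the Decision

The integrand in (2) is discontinuous in $w$, so convexity appears only after integration. The reason for it is that the numerator in (4) is an integral of $[f]^+$ against a nonnegative kernel.

**Proposition 3.1.** *Under Assumption 1, $\hat p$ is convex on $W$.*

*Proof.* Fix a segment in $W$, and take $\Pi$ from Definition 1. We may assume that $\Pi$ maps onto $\mathbb R^l$ with $1\le l\le k$, since $\hat p$ vanishes on the segment if $\Pi=0$. On the segment, $f(w,x)=g(w,\Pi x)$, and $g(\cdot,z)$ is convex for each $z$.

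By (A1), $\Pi X$ has a log-concave density $h$ with zero mean. For $t>1$, the numerator in (4) equals
$$\int_{\mathbb R^l}[g(w,z)]^+\,\big(t^{\nu-l}h(z/t)-h(z)\big)\,dz. \tag{6}$$

If $X$ is symmetric, then $h$ is even and log-concave. Thus $h(z/t)\ge h(z)$, and also $\nu-l\ge0$.

In general, log-concavity, (A2), and the inequality $1-1/t\le\ln t$ give
$$h(z/t)\ge h(z)^{1/t}h(0)^{1-1/t}\ge e^{-l(1-1/t)}h(z)\ge t^{-l}h(z).$$
For $X$ that is not symmetric we have $\nu-l\ge l$.

In both cases the kernel in (6) is nonnegative, so (6) is convex in $w$ on the segment. By (4), $\hat p$ is a pointwise limit of convex functions on this segment. □

The projection depends on the segment, while $\hat p$ does not. This is why the coefficient in (1) is independent of $n$.

### 3.2. Tightness of the POE ≤ rPOE Inequality

By (3), the buffer in (2) is controlled by the mean relative overshoot
$$\theta(w)=E\big[\gamma_w(X)-1\mid\gamma_w(X)>1\big].$$
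The next statement shows that, when failure is rare, the density is small at points that lie well outside the safe set.

**Proposition 3.2.** *If $\gamma_w(x)>1$, then*
$$\rho(x)\,\big(1-1/\gamma_w(x)\big)^n\le e^{n+1}\rho(0)\,p(w). \tag{7}$$

*Proof.* Put $\lambda=1-1/\gamma_w(x)$ and $M=\sup\rho$. Choose $a$ such that $a\cdot x=\gamma_w(x)$ and $a\cdot z\le\gamma_w(z)$ for all $z$. If $a\cdot z>0$, then $\gamma_w((1-\lambda)x+\lambda z)>1$. Also,
$$\rho((1-\lambda)x+\lambda z)\ge\rho(x)^{1-\lambda}\rho(z)^\lambda\ge\rho(x)\rho(z)/M .$$
A change of variables gives
$$p(w)\ge\lambda^n\,\frac{\rho(x)}{M}\,P(a\cdot X>0).$$
It remains to apply (A2) and (A3). □

If $p(w)=0$, then $\hat p(w)=0$. The remaining case is covered below.

**Proposition 3.3.** *Under Assumption 1, let $p=p(w)\in(0,1)$ and $L=\ln(1/p)$. Then*
$$p\le\hat p(w)\le r\,p\,\big(1+(\nu+1)\theta(w)\big), \tag{8}$$
*and the following bounds hold.*

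1. *If $K_w=-K_w$, then $\theta(w)\le2/L$.*
2. *For a linear system with $m$ rows and $L>1$, $\theta(w)\le(1+\ln m)/(L-1)$.*
3. *If $L\ge2k(3+\ln(1+L))$, then $\theta(w)\le4/L$.*

*Proof.* Inequality (8) follows from (2), (3), and $1\le b\le r$ on the failure event. Write $\gamma=\gamma_w$ and note that
$$p\,\theta(w)=\int_0^\infty P(\gamma(X)>1+u)\,du.$$
We treat the three items in turn.

1. By (A4), the integrand is at most $pe^{-Lu/2}$.

2. For a row with $a_i(w)\ne0$, let $S(t)=P(a_i(w)\cdot X>t\,b_i(w))$. This function is log-concave by (A1). Moreover, $S(1)\le p$, and $S(0)\ge1/e$ by (A3). Hence
$$S(1+u)\le S(1)^{1+u}S(0)^{-u}\le pe^{-(L-1)u}.$$
The integrand is therefore at most $p\min\{1,me^{-(L-1)u}\}$. The integral of this bound is $p(1+\ln m)/(L-1)$.

3. Passing to a marginal, we may assume that $n\le k$. Put $s=1+1/L$ and $A=L-n-1-n\ln(1+L)$. The hypothesis gives $A-n\ge L/2$ and $s\le3/2$.

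   If $\gamma(x)>s$, then (7) gives $\rho(x)\le e^{-A}\rho(0)$. For such $x$ and $t\ge1$, log-concavity yields
$$\rho(tx)\le\rho(x)\big(\rho(x)/\rho(0)\big)^{t-1}\le\rho(x)e^{-A(t-1)}.$$
Consequently,
$$P(\gamma(X)>ts)=t^n\int_{\gamma>s}\rho(tx)\,dx\le pe^{-(A-n)(t-1)}\le pe^{-L(t-1)/2}.$$
Thus $\theta(w)\le(s-1)+2s/L\le4/L$. □

In particular, for $r=1$ and fixed $k$, the ratio $\hat p/p$ tends to one as $p\to0$. The convergence is uniform over all distributions and losses satisfying Assumption 1.

### 3.3. A Sharper Bound for a Known Density

The buffer is needed only where the density is large. Take $k=n$ and define
$$\Omega=\{x:\rho(x)>e^{-n-1}\rho(0)\},$$
$$p^\circ(w)=\hat p(w)-(\nu+1)\,E\big([f(w,X)]^+I\{X\notin\Omega\}\big).$$

**Proposition 3.4.** *Under Assumption 1, $p^\circ$ is convex and $p\le p^\circ\le\hat p$. If $p(w)\le110^{-n}$, then*
$$p^\circ(w)\le r\,p(w)\big(1+110(\nu+1)\,p(w)^{1/n}\big).$$
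*If $r=1$ and $\rho$ is continuous on $\mathbb R^n$, then there is $p_0>0$, depending only on $\rho$, such that $\{w:p(w)\le p_0\}$ is convex and $p$ is convex on this set.*

*Proof.* The two-sided inequality follows from (2). Let $c(t)=t^{\nu-n}e^{(n+1)(1-1/t)}$, so that $c(1)=1$ and $c'(1)=\nu+1$. For $x\notin\Omega$ and $t>1$, log-concavity gives $t^{\nu-n}\rho(x/t)\ge c(t)\rho(x)$. Together with the proof of Proposition 3.1, this shows that
$$t^{\nu-n}\rho(x/t)-\rho(x)-(c(t)-1)\rho(x)I\{x\notin\Omega\}\ge0\quad\text{for all }x.$$
Integrate $[f(w,x)]^+$ against this kernel, divide by $t-1$, and let $t\downarrow1$. The limit is $p^\circ(w)$, which is therefore convex.

Let $p(w)\le110^{-n}$, and let $x\in\Omega$ satisfy $\gamma_w(x)>1$. By (7),
$$1-1/\gamma_w(x)\le e^{2+2/n}p(w)^{1/n}\le55\,p(w)^{1/n}\le1/2.$$
Hence $\gamma_w(x)-1\le110\,p(w)^{1/n}$, and (3) gives the upper bound.

Suppose that $\rho$ is continuous. The set $\Omega$ is bounded, so $\rho$ is bounded away from zero on some $\delta$-neighborhood of $\Omega$. If $f(w,x)>0$ at a point $x\in\Omega$, then $f(w,\cdot)>0$ on a half-space whose boundary passes through $x$. Then $p(w)$ exceeds a constant $p_0>0$ that depends only on $\rho$.

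For $r=1$ it follows that $p^\circ(w)=p(w)$ whenever $p(w)\le p_0$. Since $p\le p^\circ$, the sets $\{p\le p_0\}$ and $\{p^\circ\le p_0\}$ coincide. □

The last statement is the analogue, for continuous log-concave densities, of the high-reliability convexity results in [11, 25]. It fails without continuity, so in general some buffer is needed at every risk level.

**Example 2.** *Let $X$ be uniform on $[-1,1]^2$, let $W=[1,\infty)^2$, and let $f=\max\{w_1|x_1|,w_2|x_2|\}-1$. Then $p(w)=1-1/(w_1w_2)$. The set $\{p\le\alpha\}$ is not convex for any $\alpha\in(0,1)$.*

### 3.4. Comparison with bPOE

bPOE counts outcomes that lie just below the threshold, while rPOE counts only failures. The following example shows the effect of this difference on optimal decisions.

**Example 3.** *Let $X=(\xi,U_1,U_2)$ have independent components, where $\xi$ has density $e^{-|s|}/2$ and $U_1,U_2$ are uniform on $[-1,1]$. For $w\in[0,1/4]$ and a large $L$, let*
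$$f(w,X)=\max\{|\xi|/L,\ (1+w)|U_1|,\ (1-2w)|U_2|\}-1.$$
*Then $p(w)=1-(1-e^{-L})/(1+w)$, whose minimum is $p^*=e^{-L}$. By Proposition 3.3, a minimizer of rPOE has POE at most $(1+8/L)p^*$. As $L\to\infty$, a minimizer of bPOE has POE*
$$\Big(\frac{\sqrt{10}}{15}+o(1)\Big)\sqrt{p^*/L}. \tag{9}$$

To verify (9), put $\varepsilon=\sqrt{e^{-L}/L}$. By [15, Proposition 2.1], bPOE is the infimum over $s>0$ of $J(w,s)=E[f(w,X)+s]^+/s$.

For $s>1$ we have $J\ge1/2$. For $s\le1$, the first two modes give $J\ge\max\{\varepsilon^2,(s+w)^2/3\}/s$. Also, $J(0,\varepsilon)=O(\varepsilon)$. Therefore minimizers have the form $(w,s)=\varepsilon(u,v)$, with $(u,v)$ in a fixed compact subset of $[0,\infty)\times(0,\infty)$.

On this set, overlaps between the three modes contribute $O(\varepsilon^3)$ to the expectation. Hence, uniformly,
$$\frac{J(\varepsilon u,\varepsilon v)}{\varepsilon}\to\frac{1+\frac12(v+u)^2+\frac12([v-2u]^+)^2}{v}.$$
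For fixed $v$, the limit is smallest at $u=v/5$, where it equals $1/v+9v/10$. Its unique minimizer is thus $v=\sqrt{10}/3$, $u=\sqrt{10}/15$. This gives (9).

## 4. Optimization Problems with rPOE

Section 4.1 reduces approximate POE minimization to convex programming. Section 4.2 shows how far the resulting guarantee could be improved by any other method. We assume that $p^*=\min_{w\in W}p(w)$ is attained and lies in $(0,1)$, and we write $L^*=\ln(1/p^*)$.

### 4.1. Convex Programs for POE Minimization

Let $\Theta(L)$ denote any of the three bounds of Proposition 3.3 whose hypothesis holds for the system at the level $L$.

**Proposition 4.1.** *Under Assumption 1, let $\hat w$ solve the convex program $\min_{w\in W}\hat p(w)$ with additive error $\eta$. Then*
$$p(\hat w)\le r\,p^*\big(1+(\nu+1)\Theta(L^*)\big)+\eta.$$
*Furthermore, for $\alpha\in(0,1)$, the convex set $\{\hat p\le\alpha\}$ satisfies*
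$$\Big\{p\le\frac{\alpha}{r\,(1+(\nu+1)\Theta(\ln(1/\alpha)))}\Big\}\subseteq\{\hat p\le\alpha\}\subseteq\{p\le\alpha\}.$$

*Proof.* If $w^*$ minimizes $p$, then $p(\hat w)\le\hat p(\hat w)\le\hat p(w^*)+\eta$. Now apply Proposition 3.3. The inclusions follow from the same proposition, because each bound decreases in $L$ and its hypothesis persists when $L$ increases. □

When the number of rows is small, the factor $r$ can be removed by splitting $W$.

**Corollary 4.2.** *Consider a linear system with $m$ rows and a centered log-concave input of any dimension. Let $L^*>1$ and $\varepsilon>0$. Solving at most $(1+\ln r/\ln(1+\varepsilon))^m$ convex programs, each with additive error $\eta$, gives $\hat w\in W$ such that*
$$p(\hat w)\le(1+\varepsilon)\,p^*\Big(1+\frac{(4m+1)(1+\ln m)}{L^*-1}\Big)+\eta.$$

*Proof.* Let each $\beta_i$ range over the powers of $1+\varepsilon$ in $[1,r]$. The convex sets
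$$\{w\in W:\ \beta_i\le b_i(w)\le(1+\varepsilon)\beta_i,\ i\le m\}$$
cover $W$. On each nonempty set, divide row $i$ by $\beta_i$. Assumption 1 then holds with $1+\varepsilon$ in place of $r$. Minimize the corresponding rPOE with $k=2m$, and keep the solution with the smallest objective value. Its POE is at most this value. The claim follows from Proposition 3.3, applied in a set that contains $w^*$. □

The convex program can be solved from samples of $X$ alone. The proof uses the one-point gradient estimate of [5]. We count arithmetic operations, samples, and evaluations of $R$.

**Proposition 4.3.** *Under Assumption 1, let $W$ be a rational polytope, and let $E\,R(w,X)^2\le D^2$ on $W$. For $0<\eta<D$, a randomized algorithm minimizes $\hat p$ with additive error $\eta$, with probability at least $3/4$, in time polynomial in $D/\eta$ and the size of $W$.*

*Proof.* Work in the affine hull of $W$, and let $d\ge1$ be its dimension. After an affine map computable in polynomial time [9], we have $B\subseteq W\subseteq2d^2B$, where $B$ is the unit ball. Put $\delta=\eta/(16D)$, $\sigma=\delta^2/2$, and $W'=(1-\delta)W$.

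Since $\hat p$ is convex and $0\le\hat p\le D$, we have $\inf_{W'}\hat p\le\inf_W\hat p+\delta D$. For the same reason, $\hat p$ is $(2D/\delta)$-Lipschitz on $W'+(\delta/2)B$.

Let $F(w)$ be the average of $\hat p$ over $w+\sigma B$. Then $F$ is convex and $|F-\hat p|\le\delta D$ on $W'$. For $u$ uniform on the unit sphere and independent of $X$, the vector $(d/\sigma)R(w+\sigma u,X)\,u$ has mean $\nabla F(w)$, by the divergence theorem. Its second moment is at most $(dD/\sigma)^2$.

After $T$ steps on $W'$, the averaged projected stochastic gradient method has expected error $O(d^3D/(\sigma\sqrt T))$ in $F$; see [16]. A polynomial $T$ makes this at most $\delta D$. The expected error in $\hat p$ is then at most $4\delta D=\eta/4$, and Markov's inequality completes the proof. □

Taking $\eta=\varepsilon p^*$ gives a relative guarantee in time polynomial in $D/(\varepsilon p^*)$ and the size of $W$.

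### 4.2. Lower Bounds

For rational $r\ge1$ and for $\kappa>0$, let $\mathcal C(r,\kappa)$ be the class of linear systems with the following properties:

- the margins lie in $[1,r]$, and $W$ is a rational polytope;
- $X$ is symmetric and log-concave, and all safe sets are symmetric;
- $n+1\le\kappa\ln(1/p(w))$ for all $w\in W$.

On this class, Proposition 3.3 with $k=n$ gives $p\le\hat p\le r(1+2\kappa)\,p$.

**Proposition 4.4.** *Let $1\le K<r\max\{1,\kappa/2\}$.*

1. *There is a system in $\mathcal C(r,\kappa)$ for which every quasi-convex function $F\ge p$ on $W$ satisfies $F(w)>Kp(w)$ at some $w$.*
2. *It is NP-hard to find $w\in W$ with $p(w)\le Kp^*$ for systems in $\mathcal C(r,\kappa)$. This holds even when $1/p^*$ and the constant $D$ of Proposition 4.3 are polynomial in the size of the instance.*

*Proof.* For $\lambda\ge1$ and $s\in[0,1]$, define
$$\psi_\lambda(s)=\frac{\lambda s}{\lambda s+1-s}.$$
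Then $\psi_\mu\circ\psi_r=\psi_{\mu r}$, and $\psi_\lambda(s)\ge\max\{s,\ \lambda s-\lambda^2s^2\}$.

If $\kappa\le2$, put $\mu=1$. Otherwise choose a rational $\mu\in[1,\kappa/2)$ with $\mu r>K$. In both cases, $\lambda=\mu r>K$.

We first construct systems with decision $y\in[0,1]^N$ such that
$$p(y)=q\Big(\sum_{j=1}^N\psi_\lambda(y_j)+o(N)\Big) \tag{10}$$
uniformly in $y$ as $N\to\infty$, where $1/q$ is polynomial in $N$. The loss is
$$f(y,x)=\max_{j\le N}\big\{ry_j(A_j(x)-1)+(1-y_j)(S_j(x)-1)\big\},$$
where $A_j,S_j$ are polyhedral seminorms specified below. This is a linear system with symmetric safe sets and margins $ry_j+1-y_j\in[1,r]$. With $s_j=\psi_r(y_j)$, mode $j$ fails exactly when
$$s_jA_j+(1-s_j)S_j>1.$$

*Construction for $\kappa\le2$.* Let $v_j=(\cos(\pi j/N),\sin(\pi j/N))$, and let $X$ be uniform on the regular $2N$-gon $\{x:\max_j|v_j\cdot x|\le1\}$. Put
$$\delta=N^{-3},\qquad q=2\delta/N,\qquad S_j(x)=|v_j\cdot x|,\qquad A_j=(1+\delta)S_j.$$

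The polygon is divided into $N$ pairs of opposite triangles, according to which $S_j$ is largest. The part of pair $j$ on which mode $j$ fails has probability
$$\big(1-(1+\delta s_j)^{-2}\big)/N\ge qs_j(1-2\delta).$$

Conversely, mode $j$ fails only within distance $h=\delta s_j$ of the lines carrying two opposite sides. Each side has length $\ell\ge\pi/N$, and the polygon has area $N\ell$. Each of the two regions has area at most $h\ell+h^2\cot(\pi/N)$. Hence mode $j$ fails with probability at most $qs_j(1+\delta N^2)$.

These estimates give (10). Since $n=2$ and $p=O(N^{-3})$, the condition on $\kappa$ holds for large $N$. Replacing the $v_j$ by rational vectors within distance $2^{-N}$ does not affect these conclusions.

*Construction for $\kappa>2$.* Let $n_0$ be the least perfect square with $n_0\ge8\ln(2N)$. Choose unit vectors $v_1,\dots,v_N\in n_0^{-1/2}\{\pm1\}^{n_0}$ with $|v_i\cdot v_j|\le1/2$ for $i\ne j$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2e^{-n_0/8}\le1/N$ of the candidates. Thus a greedy search finds these vectors in polynomial time.

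Let $\beta=\lceil\sqrt{C\ln N}\rceil$, where $C>12$ is a constant, and let $M=\lfloor\mu\beta^2\rfloor$. Take $X=(G,U)$, where $G$ is standard normal in $\mathbb R^{n_0}$ and $U$ is independent and uniform on $[-1,1]^M$. Put
$$A_j=|v_j\cdot G|/\beta,\qquad S_j=S=\|U\|_\infty,\qquad q=P(A_j>1).$$
For large $N$ we have $e^{-\beta^2/2}/(2\beta)\le q\le e^{-\beta^2/2}$.

Since $S\le1$, mode $j$ can fail only if $A_j>1$. Conditionally on this event, $\beta^2(A_j-1)$ and $M(1-S)$ converge in distribution to independent standard exponential variables $Z$ and $Z'$. For $s_j=s$, the conditional failure probability therefore converges to
$$P\big(\mu sZ>(1-s)Z'\big)=\psi_\mu(s).$$
The convergence is uniform on $[0,1]$, because the functions are monotone in $s$ and the limit is continuous.

For $i\ne j$, each of the variables $(\pm v_i\pm v_j)\cdot G$ has variance at most $3$. Hence
$$P(A_i>1,\ A_j>1)\le4e^{-2\beta^2/3}=o(q/N^2).$$
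The Bonferroni inequalities now give (10).

Finally, $\ln(1/p(y))\ge\beta^2/2-\ln N$, while $n+1\le\mu\beta^2+n_0+1$. Since $\mu<\kappa/2$, the condition on $\kappa$ holds when $C$ is large enough.

In both constructions the number of rows is polynomial in $N$. So is $D$, because $R\le r+(\nu+1)r\max_j\max\{A_j,S_j\}$.

*Item 1.* Fix an integer $l$ with $\lambda-\lambda^2/l>K$. Let $W$ be a product of $N/l$ probability simplices, each with $l$ coordinates. By (10), every vertex has POE $q(N/l+o(N))$. The barycenter has POE at least
$$q\big((\lambda-\lambda^2/l)N/l+o(N)\big).$$
The value of $F$ at some vertex is at least its value at the barycenter. This proves the claim for large $N$.

*Item 2.* Choose $\tau>0$ with $\lambda-\lambda^2\tau>K$, and take a Label Cover instance from (A5). Let $W$ consist of the nonnegative variables $z_{u,a}$ and $y_{v,c}$ such that
$$\sum_az_{u,a}=1\quad\text{for all }u,\qquad y_{v,c}=\sum_{a:\pi_e(a)=c}z_{u,a}\quad\text{for all }e=(u,v)\text{ and all }c.$$
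The loss uses the $N=|\mathcal V||\Sigma'|$ variables $y$, whose sum is $|\mathcal V|$. If $W$ is empty, no labeling satisfies all edges. Assume that $W$ is not empty.

If some labeling satisfies all edges, then $W$ contains a point with $y\in\{0,1\}^N$. By (10), every decision with $p\le Kp^*$ then satisfies
$$\sum_j\psi_\lambda(y_j)\le K|\mathcal V|+o(N).$$

Suppose instead that no labeling satisfies more than a fraction $\tau$ of the edges. Given a point of $W$, label the vertices independently according to $z$ and $y$. An edge $(u,v)$ is satisfied with probability $\sum_cy_{v,c}^2$. All vertices of $\mathcal V$ have the same degree, so $\sum_jy_j^2\le\tau|\mathcal V|$. Hence every decision satisfies
$$\sum_j\psi_\lambda(y_j)\ge(\lambda-\lambda^2\tau)|\mathcal V|.$$

The number $|\Sigma'|$ is constant, so $o(N)=o(|\mathcal V|)$. Taking disjoint copies of the instance, we may assume that $N$ is large. Evaluating $\sum_j\psi_\lambda(y_j)$ at a $K$-approximate solution then distinguishes the two cases. □

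The same reduction excludes randomized algorithms, unless NP ⊆ BPP. Together with Propositions 4.1 and 4.3, it determines the best possible ratio up to a constant.

**Corollary 4.5.** *Suppose that NP is not contained in BPP. Consider randomized algorithms for POE minimization on $\mathcal C(r,\kappa)$ that run in time polynomial in $D$, $1/p^*$, and the size of the instance, given $D$ and the value of $p^*$ up to a constant factor. The infimum of their approximation ratios lies between*
$$r\max\{1,\kappa/2\}\qquad\text{and}\qquad r(1+2\kappa).$$
*The two bounds differ by a factor of at most $5$, and both tend to $r$ as $\kappa\to0$.*

*Proof.* For the upper bound, take $\eta$ to be a small multiple of $p^*$ in Propositions 4.1 and 4.3. The lower bound follows from Proposition 4.4, because in the instances of item 2, formula (10) shows that $p^*$ is within a constant factor of $qN$. □

## 5. Conclusions

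For log-concave inputs and losses satisfying Assumption 1, this paper constructed a convex upper bound for the failure probability of a system. With constant margins, the bound is POE plus a multiple of the expected excess loss. In fixed effective dimension, its relative error then vanishes as failure becomes rare, for any number of failure modes. With margins that vary by a factor $r$, the limiting ratio is $r$, and this ratio is optimal under standard complexity assumptions.

Three questions remain open. The first is to close the constant gap in Corollary 4.5. The second is whether $\theta=O(1/L)$ holds for all convex safe sets without a condition relating $L$ to the dimension. The third is whether rare-event sampling can reduce the running time from a polynomial in $1/p^*$ to a polynomial in $\ln(1/p^*)$.

## Appendix. Known Results Used in the Proofs

Let $X\in\mathbb R^n$ have a log-concave density $\rho$.

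**(A1)** (Prékopa [20].) Every surjective linear image of $X$ has a log-concave density. For $a\ne0$, the function $t\mapsto P(a\cdot X>t)$ is log-concave.

**(A2)** (Fradelizi [6].) If $EX=0$, then $\sup\rho\le e^n\rho(0)$.

**(A3)** (Grünbaum's inequality for log-concave densities; see [14].) If $EX=0$ and $a\ne0$, then $P(a\cdot X>0)\ge1/e$.

**(A4)** (Lovász and Simonovits [13], Guédon [10]; see also [7].) If $K$ is closed, convex and symmetric, and $t\ge1$, then $P(X\notin tK)\le P(X\notin K)^{(t+1)/2}$.

A Label Cover instance consists of a bipartite graph with parts $\mathcal U,\mathcal V$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to $\mathcal U$ and elements of $\Sigma'$ to $\mathcal V$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

**(A5)** (The PCP and parallel repetition theorems [1, 21], applied to bounded-occurrence instances [18].) For every $\tau>0$ there are alphabets of constant size for which it is NP-hard to distinguish the following two cases: some labeling satisfies all edges; no labeling satisfies more than a fraction $\tau$ of the edges. The vertices of $\mathcal V$ may be assumed to have the same degree.
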